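# A Short Proof of the Generalized Shortest Paths Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized network, each arc multiplies the flow crossing it by a positive factor. The single-source generalized shortest paths problem asks for the cheapest way to dispose of one unit of supply in such a network. Oldham's main theorem is that a deterministic, strongly polynomial algorithm solves it in $O(mn^2\log m)$ time and $O(m+n)$ space, given $n$ vertices and $m$ arcs. Without parallel arcs, the time is $O(mn^2\log n)$.

We give a short, complete proof for arbitrary real costs and positive multipliers. It rests on one subroutine that repeatedly revises a tree rooted at the source. Given a budget exceeding a finite optimal value, the subroutine returns a flow costing less than the budget. Parametric search runs the same subroutine at a budget just above the optimal value, so its output is optimal. Like the original, this argument is for instances that are not unbounded. A separate section recognizes unbounded instances within the same time and space.

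## 1 Introduction

Generalized flows describe goods that shrink, grow, or change units as they travel: an arc $a$ receiving $x$ units delivers $\mu(a)x$. A cycle whose multipliers have product less than one can therefore absorb flow. In the *single-source generalized shortest paths problem* (GSP), one unit placed at a source must be absorbed at minimum cost. Oldham [Old99, Lemma 5.1] states that the GSP can be solved in $O(mn^2\log m)$ time and $O(m+n)$ space, and this is the result we reprove. His approximation schemes for capacitated problems call the GSP algorithm as a black box and may call ours instead.

The GSP's dual has two variables per inequality, and most earlier work concerns such systems (Table 1). Shostak [Sho81] characterized their feasibility by paths and cycles. Building on this, Aspvall and Shiloach [AS80] compare a guess with a variable's feasible range in $O(mn)$ time. Restrepo and Williamson [RW09] accomplish essentially the same task in linear space; see [Kar22] for the history. Hochbaum and Naor's elimination algorithm [HN94] is brief, but it imports this comparison test and uses quadratic space. Karczmarz's linear-space algorithms [Kar22] use random sampling and Shostak's characterization. Dadush, Koh, Natura, and Végh [DKNV21] avoid parametric search at the price of a larger running time.

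| algorithm | time | method |
|---|---|---|
| Megiddo [Meg83c] | $O(mn^3\log m)$ | parametric search |
| Hochbaum and Naor [HN94] | $O(mn^2\log m)$ | Fourier-Motzkin + [AS80] |
| Oldham [Old99] | $O(mn^2\log m)$ | semiring Bellman-Ford + parametric search |
| Dadush et al. [DKNV21] | $O(m^2n^2)$ | accelerated Newton method |
| Karczmarz [Kar22] | $O(mn^2\log m)$ expected | sampling + parametric search |
| this paper | $O(mn^2\log m)$ | tree revision + parametric search |

Table 1: Strongly polynomial algorithms for the GSP or its dual. Faster randomized algorithms appear in [CM94, Kar22].

Oldham's proof has four parts: a structure lemma for solutions, a left-distributive closed semiring, a three-way comparison based on reduced costs, and a parametric search over upper envelopes. We keep his forward propagation from the source and his use of Megiddo's parametric search [Meg79, Meg83a]. Two observations remove the rest.

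First, the comparison subroutine need remember only a tree. It stops when it closes a flow-absorbing cycle. When it closes any other cycle, it forgets the vertices thereby cut off from the source. Its labels need not converge or even increase, but *their pointwise maximum with any feasible dual solution obeys the Bellman-Ford inequality*. The textbook Bellman-Ford argument then applies, with no structure theorem for flows or for inequalities.

Second, the subroutine's answer is itself a flow costing less than the guess. One execution valid for all guesses slightly above the optimal value therefore outputs an optimal flow. We need no equality test, no initial range, and no step recovering a flow from its value. The structure of optimal solutions becomes a corollary.

Several techniques are borrowed. Recomputing labels from the chosen arcs is as in Howard's policy iteration [How60]. Retaining only a rooted tree recalls Tarjan's subtree disassembly [Tar81]. Pairing lines and testing the median crossing comes from Dyer [Dye84] and Megiddo [Meg83b]. The only results we use without proof are linear programming duality and linear-time median selection [BFP+73].

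We define the problem in §2 and its dual in §3. The subroutine is in §4, and §5 completes the proof. In §6, which §§2–5 do not use, we go beyond [Old99] and recognize unbounded instances.

## 2 The Generalized Shortest Paths Problem

An instance consists of a directed graph $(V,A)$, multipliers $\mu:A\to\mathbf R_{>0}$, costs $c:A\to\mathbf R$, and a source $s$. Loops and parallel arcs are allowed. A *flow* is a function $f:A\to\mathbf R_{\ge0}$ satisfying

$$\sum_{a\text{ leaving }v}f(a)-\sum_{a\text{ entering }v}\mu(a)f(a)=\begin{cases}1&v=s,\\0&v\ne s.\end{cases}$$

We seek a flow minimizing $\sum_a c(a)f(a)$. Write $t^*$ for the optimal value, with $t^*=+\infty$ if the instance is infeasible and $t^*=-\infty$ if it is unbounded.

We assume no arc enters $s$. This can be arranged by attaching a new source through an arc of cost 0 and multiplier 1. Ignoring isolated vertices, $n=O(m)$. Time counts arithmetic operations and comparisons, and space counts stored numbers.

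The empty walk has multiplier 1 and cost 0, and concatenated walks satisfy

$$\mu(WW')=\mu(W)\mu(W'),\qquad c(WW')=c(W)+\mu(W)c(W').$$

A cycle $C$ is *lossy* if $\mu(C)<1$. An *augmented path* consists of a simple path $P$ from $s$ to a vertex $u$ and a simple lossy cycle $C$, starting at $u$, that meets $P$ only at $u$. Sending one unit into $P$ and $\mu(P)/(1-\mu(C))$ units into $C$ gives a flow. Its cost, which we call the cost of the augmented path, is

$$c(P)+\mu(P)\,\frac{c(C)}{1-\mu(C)}.\tag{2.1}$$

## 3 The Dual Variables and Budgets

Suppose one unit of flow starts along a walk $W$ with budget $t$. At the end, the remaining budget per unit of flow is

$$W(t)=\frac{t-c(W)}{\mu(W)}.$$

This is a line with positive slope, and $(WW')(t)=W'(W(t))$. A single arc $a$ has the line $a(t)$.

The dual program maximizes $\pi(s)$ over $\pi:V\to\mathbf R$ subject to $\pi(v)-\mu(a)\pi(w)\le c(a)$ for every arc $a=(v,w)$. In our notation, the constraint reads $a(\pi(v))\le\pi(w)$. We call a function satisfying all the constraints a *feasible potential*. Composing along a walk gives

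$$W(\pi(v))\le\pi(w)\quad\text{for every walk $W$ from $v$ to $w$}.\tag{3.1}$$

By linear programming duality, every feasible potential has $\pi(s)\le t^*$. Moreover, if either program has a finite optimal value, both attain that value. In particular, a feasible potential exists when $t^*$ is finite. For nonnegative costs, $\pi=0$ is one.

## 4 The Tree Comparison Subroutine

The subroutine receives a budget $t$ and keeps a tree $T$ directed away from $s$. The tree need not span the graph. Let $T_v$ be the tree path from $s$ to $v$. The *label* of $v$ is $y(v)=T_v(t)$, or $-\infty$ if $v\notin T$. An arc $a=(v,w)$ with $v\in T$ is a *candidate* at $w$, and its *offer* is $a(y(v))$.

```
Input:  a budget t
Output: an augmented path or "none"

T ← the tree consisting of s alone
for rounds 1, ..., n do
    // Choice
    Each vertex having a candidate chooses one with the largest offer,
        preferring its tree arc in a tie.
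    // Update
    if the chosen arcs contain a lossy cycle C then
        return C and a path of T from s that meets C only at its end
    T ← the tree of chosen arcs reachable from s
return "none"
```

Subroutine 1: Tree Comparison Subroutine

At most one chosen arc enters each vertex, and none enters $s$. Hence the chosen cycles are disjoint, and the chosen arcs reachable from $s$ do form a tree.

The tree arc into $w$ offers exactly $y(w)$. So every chosen arc $a=(v,w)$ has $a(y(v))\ge y(w)$, strictly unless it is a tree arc. A chosen cycle $C$ has all its vertices in $T$ and contains a nontree arc. Starting it at any of its vertices $u$ therefore gives $C(y(u))>y(u)$, that is,

$$c(C)<(1-\mu(C))\,y(u).\tag{4.1}$$

LEMMA 4.1. *Any augmented path returned by Subroutine 1 costs less than $t$.*

*Proof.* Let it consist of $T_u$ and $C$. By (2.1) and (4.1), its cost is less than $c(T_u)+\mu(T_u)y(u)=t$. □

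LEMMA 4.2. *If $t^*$ is finite and $t>t^*$, then Subroutine 1 returns an augmented path.*

*Proof.* Fix a feasible potential $\pi$. Let $y_k$ be the labels after $k$ rounds, and let $z_k=\max(y_k,\pi)$ pointwise. We claim that if round $k+1$ finds no lossy cycle, then

$$z_{k+1}(w)\ge a(z_k(v))\quad\text{for every arc }a=(v,w).\tag{4.2}$$

Put $x=a(z_k(v))$. If $x\le\pi(w)$, there is nothing to prove, so suppose $x>\pi(w)$. Since $a(\pi(v))\le\pi(w)$, we have $z_k(v)=y_k(v)$. Thus $a$ offers $x$, and $w$ chooses an arc offering at least $x$. Trace the chosen arcs backward from $w$. Every nonempty walk $W$ so traced, say from $u$ to $w$, satisfies

$$W(y_k(u))\ge x>\pi(w)\ge W(\pi(u)),$$

so $y_k(u)>\pi(u)$. If such a $u$ lay on a chosen cycle $C$, then (3.1) and (4.1) would give

$$(1-\mu(C))\,\pi(u)\le c(C)<(1-\mu(C))\,y_k(u),$$

and $C$ would be lossy. Hence the trace repeats no vertex. Every vertex of $T$ except $s$ chooses an arc, so the trace ends at $s$. It is then the new tree path $W$ to $w$, and $y_{k+1}(w)=W(t)\ge x$. This proves (4.2).

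Since $z_k(s)\ge t$ for every $k$, induction using (4.2) shows that, after $k$ rounds without a lossy cycle,

$$z_k(v)\ge W(t)\quad\text{for every walk $W$ from $s$ to $v$ with at most $k$ arcs}.\tag{4.3}$$

Suppose all $n$ rounds pass without a lossy cycle. Tree paths have at most $n-1$ arcs, so $y_n\le z_{n-1}$ by (4.3), and hence $z_n\le z_{n-1}$. Now (4.2) says that $z_{n-1}$ is a feasible potential. Therefore $t\le z_{n-1}(s)\le t^*$, a contradiction. □

LEMMA 4.3. *Subroutine 1 takes $O(mn)$ time and $O(m+n)$ space.*

*Proof.* Each round traverses the tree, scans the arcs, and traverses the at most $n$ chosen arcs. Only the tree is carried to the next round. □

Cycles that are not lossy do require care. Give $s$ a loop of cost 1 and multiplier $1/2$, and an arc of cost 3 and multiplier 1 to a second vertex $v$. Give $v$ a loop of cost 0 and multiplier 2. The optimal value is 2. For the guess 1, the comparison subroutine as printed in [Old99] assigns $v$ the potential $-2$. It finds a negative reduced cost on $v$'s loop and wrongly reports that the guess is too large. Subroutine 1 just drops $v$ from the tree when $v$ chooses its loop.

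## 5 Parametric Search for an Optimal Flow

Subroutine 1 uses $t$ only in its choice step. We now run it with $t$ unspecified, regarding the offer of a candidate $a=(v,w)$ as the line $t\mapsto a(T_v(t))$. We maintain an open interval $(b,e)$ of budgets. Two candidates are *comparable* if their lines coincide or do not meet in $(b,e)$. Ordinary calls to the subroutine shrink the interval until each vertex can make one choice for all the remaining budgets.

```
(b, e) ← (−∞, +∞)
Run Subroutine 1, replacing each choice step by:
    while some vertex has two or more candidates do
        At each vertex, pair the candidates, leaving at most one unpaired.
        if some pair is not comparable then
            τ ← a median of the crossing points of all such pairs
            if Subroutine 1 with budget τ returns "none" then b ← τ
            else e ← τ
        From each comparable pair, discard the candidate lower on (b, e);
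            if the lines coincide, discard one that is not a tree arc.
    Each vertex having a candidate chooses the one that remains.
```

Algorithm 2: GSP Algorithm

THEOREM 5.1. *On any GSP instance that is not unbounded, Algorithm 2 returns a minimum-cost flow, or "none" if there is no flow. It is deterministic and strongly polynomial, and it takes $O(mn^2\log m)$ time and $O(m+n)$ space.*

*Proof.* If there is no flow, there is no augmented path, and the algorithm returns "none". Otherwise $t^*$ is finite, and Lemmas 4.1 and 4.2 show that $b\le t^*<e$ throughout.

Take the final $e$ and any $t\in(t^*,e)$. This $t$ lay in every interval used. At budget $t$, each discarded candidate offered no more than its partner, and each discarded tree arc offered strictly less. The trees and choices thus form an execution of Subroutine 1 with budget $t$. By Lemmas 4.2 and 4.1, the algorithm returns an augmented path costing less than $t$. This holds for every $t\in(t^*,e)$, so the cost is $t^*$.

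For the running time, consider one pass of the while loop. Let $N$ count the candidates at vertices having two or more. There are at least $N/3$ pairs, and after the median test at least half of them are comparable. So $N$ falls by at least $N/6$, and a round has $O(\log m)$ passes. Each pass takes $O(m)$ time, including the median selection, plus at most one subroutine call. By Lemma 4.3, a round takes $O(mn\log m)$ time, and there are at most $n$ rounds. We store one tree, one line per arc, and the workspace of one call.

Finally, each number computed comes from a constant number of operations on costs and multipliers of walks with at most $n$ arcs. For rational input, its size is therefore polynomial in the input's size. □

Without parallel arcs, $m\le n^2$ and the time is $O(mn^2\log n)$. The form of the output also gives the structure of solutions.

COROLLARY 5.1. *If a GSP instance has a finite optimal value, some augmented path attains it.*

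## 6 Recognizing Unbounded Instances

Oldham takes the optimal value to be finite unless the instance is infeasible [Old99, §5]. This always holds for nonnegative costs. We now show how to check it in general.

To test feasibility, replace all costs by zero and call Subroutine 1 with budget 1. By Lemmas 4.1 and 4.2, it returns an augmented path exactly when a flow exists. By duality, a feasible instance is unbounded exactly when it has no feasible potential. We look for one by running Algorithm 2 from several sources and charging its rounds to the vertices of the paths it finds. Karczmarz [Kar22] similarly balances work against cycle length, using sampling.

We first add an *early exit* to Algorithm 2. At the end of each round with $b>-\infty$, call Subroutine 1, comparing offers by their value at $b$ and then by their slope. This is an execution for every budget slightly above $b$. If $t^*$ is finite, it therefore returns an augmented path exactly when $b=t^*$, and that path is optimal. In that case, stop and return it. A round still takes $O(mn\log m)$ time.

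LEMMA 6.1. *If some minimum-cost flow is an augmented path $Q$ with $k$ arcs, then Algorithm 2 with the early exit stops within $k$ rounds.*

*Proof.* Otherwise $b<t^*<e$ after round $k$. Let $T$ be the tree at the start of that round, and let $\pi$ be a feasible potential with $\pi(s)=t^*$. By complementary slackness, $a(\pi(v))=\pi(w)$ on each arc $a=(v,w)$ of $Q$.

Each vertex $v$ of $Q$ is reached from $s$ by at most $k-1$ arcs of $Q$. For every budget $t\in(t^*,e)$, (4.3) therefore gives $z_{k-1}(v)>\pi(v)$, so $v\in T$ and $T_v(t)>\pi(v)$. By continuity and (3.1), $T_v(t^*)=\pi(v)$.

Let $a=(v,w)$ be an arc of $Q$'s cycle $C$. At budget $t^*$, both $a$ and the tree arc into $w$ offer $\pi(w)$, and by (3.1) no candidate offers more. The line chosen at $w$ lies on or above their two lines throughout $(b,e)$ and touches both at the interior point $t^*$. The three lines therefore coincide, so $\mu(T_v)\mu(a)=\mu(T_w)$. Multiplying around $C$ gives $\mu(C)=1$, a contradiction. □

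THEOREM 6.1. *For any instance, whether a feasible potential exists can be decided deterministically in $O(mn^2\log m)$ time and $O(m+n)$ space. Hence unbounded instances can be recognized within these bounds.*

*Proof.* A *cap* $x$ at $v$ is a loop of cost $x/2$ and multiplier $1/2$. Its constraint is $\pi(v)\le x$. Add a cap $M$ at every vertex. For sufficiently large $M$, this does not affect whether a feasible potential exists.

Suppose one exists. The pointwise supremum $\pi^*$ of all feasible potentials is then finite and feasible, so it is dual optimal for every choice of source. Starting with no vertex marked, repeat the following until all are marked.

1. Attach a temporary source to an unmarked vertex as in §2. Find an optimal augmented path $Q$ by Algorithm 2 with the early exit, and remove the temporary source.
2. For each remaining vertex $u$ of $Q$, compute the cost $x(u)$ of the augmented path that follows $Q$ onward from $u$. Mark $u$, and replace all arcs leaving $u$ by the cap $x(u)$.

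Complementary slackness gives $x(u)=\pi^*(u)$, so $\pi^*$ remains feasible after step 2. It also remains greatest. Indeed, if $\pi$ is feasible after the step, then $\max(\pi,\pi^*)$ agrees with $\pi^*$ on the marked vertices. That maximum was therefore feasible before the step, whence $\pi\le\pi^*$. Thus the procedure ends with $x=\pi^*$.

If $Q$ has $k$ arcs, it has $k$ vertices. One is the temporary source. At most one was already marked, since only a loop leaves a marked vertex. The other $j\ge1$ are newly marked. By Lemma 6.1, the call takes at most $k\le j+2\le3j$ rounds. All calls together take at most $3n$ rounds, or $O(mn^2\log m)$ time.

On an arbitrary instance, run this procedure, answering "no" if a call in step 1 returns "none" or if $3n$ rounds do not suffice. Otherwise, answer according to whether $x$ satisfies the original constraints. If a feasible potential exists, we have shown that the answer is "yes". If none exists, the final check cannot succeed.

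We need not know $M$. The procedure only adds costs and budgets, scales them by numbers independent of $M$, and compares them. Store them as $\alpha M+\beta$ and compare lexicographically. The run then agrees with the run for every sufficiently large real $M$. By induction, each $x(u)$ is the cost of an augmented path in the graph with its initial caps, so the numbers again have polynomial size for rational input. □
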